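# A Short Proof of the Mixed-Integer Linear Characterization of the SSD-Efficient Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many states and a bounded polytope of portfolios, Longarela (2016) describes the second-order stochastic dominance (SSD)-efficient set by mixed-integer linear constraints. We give a short, self-contained proof of this theorem. The printed statement needs two corrections, both implicit in its derivation: degenerate utility functions must be excluded, and the pricing equation of the risk-free asset must be kept. The proof uses one nearest-point argument and the fact that a concave function lies below its tangents. It invokes no Karush–Kuhn–Tucker theorem, subdifferential calculus, or linear programming duality.

*Keywords:* stochastic dominance; efficient portfolios; mixed-integer linear programming

## 1. Introduction

The question of which portfolios a risk-averse investor might choose has long been answered in terms of prices. Peleg and Yaari (1975) and Dybvig and Ross (1982) characterize efficiency by supporting state prices that are ordered inversely to returns. Post (2003) turns this condition into a linear programming test for a given portfolio. Post (2008) gives a direct proof of the dual test and builds a dominating portfolio from its solution. Kopa and Post (2015) obtain either supporting marginal utilities or an efficient dominating portfolio from a pair of linear programs.

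Longarela (2016, Theorem 5) lets the portfolio vary and captures the whole efficient set in one mixed-integer linear system. His proof has three lemmas. The first carries the analytic content, which it takes from the Karush–Kuhn–Tucker (KKT) theorem for nonsmooth functions and from the proof of Theorem 2 in Post (2003). The other two encode the resulting conditions with binary variables.

Our goal is a proof that needs neither imported result. The KKT route looks for prices among the marginal utilities of the given investor at her optimum, which requires a calculus for kinks. The theorem asks for less, since any correctly ordered prices will do. We therefore minimize the pricing error over all such prices, without reference to the investor. A nonzero minimal error is itself a trade for which every investor would pay a fee, as a single tangent inequality shows. This produces the prices and the constraint multipliers together, already normalized, with no separate case for kinks or ties. Only finitely many of these minimization problems occur, so one choice of large constants serves the entire frontier, a point that the original proof does not establish.

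Several ingredients are borrowed. The alternative between supporting prices and a dominating portfolio is known from the work above. Post (2008) is closest to our use of a small improving trade, an idea also found in Shalit and Yitzhaki (1994). Nearest points are a classical route to Farkas' lemma (see Dax 1997). Our utility function is a sum of the elementary functions of Russell and Seo (1989). The binary encoding is Longarela's, with the subtour constraints of Miller et al. (1960), and we verify it in the usual way. Our contribution is the shorter derivation.

## 2. A Characterization of SSD Efficiency

There are $S$ states with probabilities $p_s>0$, a risk-free asset with gross return $x_0>0$, and $N$ risky assets. The vector $x_s=(x_0,x_{1s},\dots,x_{Ns})^T$ lists the returns in state $s$. Portfolios belong to a nonempty bounded polytope
$$W=\{w\in\mathbb R^{N+1}: Aw\le b\},$$
where $A$ has rows $a_1^T,\dots,a_M^T$. Let $U$ be the set of nondecreasing concave functions $u:\mathbb R\to\mathbb R$. An investor with utility $u\in U$ solves
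$$\max_{w\in W}\ \sum_s p_s u(x_s^Tw). \tag{1}$$

A constant $u$ makes every portfolio optimal, so some nondegeneracy is needed. Longarela imposes it implicitly when he normalizes marginal utility (see his footnote 4). We state it as the requirement that a sure fee hurts the investor, even if she may rebalance.

**Definition 1.** A portfolio $w\in W$ is *SSD-efficient*, written $w\in W_{SSD}$, if it solves (1) for some $u\in U$ such that
$$\sum_s p_s u(x_s^Tw'-\delta)<\sum_s p_s u(x_s^Tw)\qquad\text{for all } w'\in W,\ \delta>0. \tag{2}$$

Condition (2) is automatic at an optimum of a strictly increasing $u$. It also implies that $w$ solves (1), by letting $\delta\downarrow0$. We check after the theorem that it selects the same portfolios as Longarela's normalization.

Given $w\in W$, write $z_s=x_s^Tw$ and define two convex cones,
$$K(w)=\{m\in\mathbb R^S_+ : m_r\le m_s \text{ whenever } z_r>z_s\},$$
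$$L(w)=\{\mu\in\mathbb R^M_+ : \mu_j=0 \text{ whenever } a_j^Tw<b_j\}.$$
The pricing equations are
$$\sum_s p_sm_sx_s=A^T\mu, \tag{3}$$
$$\sum_s p_sm_sx_0=1. \tag{4}$$

**Lemma 2.** *If $w\in W_{SSD}$, then (3) and (4) have a solution $(m,\mu)\in K(w)\times L(w)$.*

*Proof.* Consider the nonempty convex set of pricing errors
$$R=\Big\{\sum_s p_sm_sx_s-A^T\mu \;:\; m\in K(w)\text{ satisfies (4)},\ \mu\in L(w)\Big\}.$$
It is closed, because $m$ ranges over a compact set and the cone $A^TL(w)$ is closed. (The latter is Carathéodory's argument. If the rows with $\mu_j>0$ are linearly dependent, move $\mu$ along a dependence until a coordinate first vanishes, and repeat. The cone is thus a finite union of cones with independent generators, each of which is closed.)

Let $d$ be the point of $R$ nearest the origin. The norm does not decrease along the segment from $d$ to any $e\in R$, so
$$e^Td\ge\|d\|^2\qquad\text{for all } e\in R.$$
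If constraint $j$ binds at $w$, we may take $e=d-a_j$, which gives $a_j^Td\le0$. Taking instead the errors with $\mu=0$ and using (4) gives
$$\sum_s p_sm_sh_s\ge0,\qquad\text{where } h_s=x_s^Td-x_0\|d\|^2. \tag{5}$$
By scaling, (5) holds for every $m\in K(w)$.

Choose $\theta>0$ so small that $w+\theta d\in W$ and that $z_r+\theta h_r>z_s+\theta h_s$ whenever $z_r>z_s$. Let $u$ satisfy (2), and let $m_s$ be its right derivative at the *new* return $z_s+\theta h_s$. This derivative is nonnegative and nonincreasing in the return, so $m\in K(w)$. Since $u$ lies below its tangents,
$$\sum_s p_s\big[u(z_s+\theta h_s)-u(z_s)\big]\ \ge\ \theta\sum_s p_sm_sh_s\ \ge\ 0. \tag{6}$$
But $z_s+\theta h_s$ is the return of $w+\theta d$ less the fee $\delta=\theta x_0\|d\|^2$. By (2), this fee cannot be positive. Hence $d=0$, so $0\in R$. □

In the other direction, the utility function can be written down.

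**Lemma 3.** *Let $w\in W$, $m\in\mathbb R^S_+$, and $\mu\in L(w)$ satisfy (3) and (4). If the states can be numbered so that*
$$z_1\ge\dots\ge z_S\qquad\text{and}\qquad m_1\le\dots\le m_S, \tag{7}$$
*then $w\in W_{SSD}$.*

*Proof.* Put $m_0=0$ and define $u\in U$ by
$$u(t)=\sum_{k=1}^S(m_k-m_{k-1})\min\{t,z_k\}.$$
The difference $\min\{t,z_k\}-\min\{z_s,z_k\}$ is at most $t-z_s$ for $k\le s$, and at most $0$ for $k>s$. Thus $u(t)-u(z_s)\le m_s(t-z_s)$ for all $t$. For $w'\in W$ and $\delta>0$, equations (3) and (4) now give
$$\sum_s p_s\big[u(x_s^Tw'-\delta)-u(z_s)\big]\ \le\ \mu^TA(w'-w)-\delta/x_0\ <\ 0, \tag{8}$$
because $\mu^TAw'\le\mu^Tb=\mu^TAw$. This is (2). □

Longarela's system uses binary variables $\varepsilon_j$ to mark binding constraints. It also adds a dummy state $0$ and uses binary variables $y_{rs}$, for distinct $r,s\in\{0,\dots,S\}$, to indicate that $s$ comes directly after $r$. The constraints are
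$$b_j-a_j^Tw\le(1-\varepsilon_j)B,\qquad \mu_j\le\varepsilon_jE,\qquad j=1,\dots,M, \tag{9}$$
$$\sum_{s=0,\,s\ne r}^S y_{rs}=\sum_{s=0,\,s\ne r}^S y_{sr}=1,\qquad r=0,\dots,S, \tag{10}$$
and, for distinct $r,s\in\{1,\dots,S\}$,
$$v_r-v_s+(S+1)y_{rs}\le S, \tag{11}$$
$$x_r^Tw-x_s^Tw\ge(y_{rs}-1)C,\qquad m_r-m_s\le(1-y_{rs})D. \tag{12}$$

**Theorem 4** (Longarela 2016, Theorem 5, corrected). *There is $H>0$, depending only on the probabilities, the returns, $A$, and $b$, such that the following holds for all $B,C,D,E\ge H$. A portfolio $w$ is SSD-efficient in the sense of Definition 1 if and only if $w\in W$ and there exist $m,v\in\mathbb R^S_+$, $\mu\in\mathbb R^M_+$, and binary $\varepsilon,y$ satisfying (3), (4), and (9)–(12).*

*Proof.* The pair $(K(w),L(w))$ takes finitely many values, and (3) and (4) do not involve $w$. For each value that occurs on $W_{SSD}$, fix one solution $(m,\mu)$ from Lemma 2. Let $H$ exceed every coordinate of these solutions, and every value of $b_j-a_j^Tw$ and $|x_r^Tw-x_s^Tw|$ on the bounded set $W$.

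Suppose $w\in W_{SSD}$, and take its fixed solution. List the states by decreasing return, breaking ties by increasing $m_s$. Since $m\in K(w)$, the list is ordered as in (7). Let $v_s$ be the position of state $s$. Let $y$ mark the arcs of the cycle that runs from $0$ through the list and back to $0$. Set $\varepsilon_j=1$ exactly when constraint $j$ binds. Then (10) and (11) hold by construction, while (9) and (12) follow from $\mu\in L(w)$, (7), and the choice of $H$.

Conversely, suppose the system holds at $w\in W$. By (9), $\mu\in L(w)$. By (10), the arcs with $y_{rs}=1$ partition $\{0,\dots,S\}$ into cycles. By (11), $v$ strictly increases along every such arc between nonzero states, so every cycle contains $0$. There is therefore only one cycle. Number the states along it, starting after $0$. Then (12) gives (7), and Lemma 3 applies. □

This completes the proof. The remaining remarks compare the statement with the printed one and cover the two variants that Longarela mentions.

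*The two corrections.* The printed theorem allows constant utilities and omits the risk-free coordinate of (3). That coordinate amounts to $\sum_j a_{j0}\mu_j=1$, a normalization that Longarela describes in words but does not list as a constraint.

To see that both points matter, take two equally likely states, $x_0=1$, and risky assets with returns $(2,3)$ and $(3,4)$. Let $W$ be the simplex.

- With or without the risk-free coordinate, the system rejects full investment in asset 1. It would require $\sum_s p_sm_s(x_{2s}-x_{1s})\le0$, whereas this sum equals $1$. Yet that portfolio is optimal for a constant utility.
- Without the risk-free coordinate, the system accepts the risk-free portfolio: take $m=(1,1)$, with multipliers $7/2$ on $\sum_i w_i\le1$ and $1$ on $-w_1\le0$. Since the rejected asset 1 pays more in both states, no class of nondecreasing utilities has exactly the accepted portfolios as its optima.

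Definition 1 gives the set that Longarela's derivation intends. His normalization presupposes an optimum at which (3) holds for some $\mu\in L(w)$ and some nonzero vector $m$ of tangent slopes of $u$. After rescaling $u$, calculation (8) shows that every such optimum satisfies (2). Conversely, Lemmas 2 and 3 supply such a utility for every $w\in W_{SSD}$.

*No risk-free asset.* Delete coordinate $0$ from $w$, $x_s$, and $a_j$, and read $x_0=1$ elsewhere. The proofs are unchanged, since they use $x_0$ only as a positive constant.

*Strictly increasing utilities.* The solutions of (1) for strictly increasing $u\in U$ are described by the same system, with large enough constants and the added bounds $m_s\ge\eta$ for a small fixed $\eta>0$.

For sufficiency, replace $\min\{t,z_1\}$ by $t$ in Lemma 3. For necessity, let $0<\alpha\le\beta$ bound the right derivative of $u$ on $[\min_s z_s-1,\max_s z_s+1]$. Repeat the proof of Lemma 2 with $\alpha\le m_s\le\beta$ in place of (4), and with $h_s=x_s^Td$. Then $\sum_s p_sm_sh_s\ge\|d\|^2$ for all $m\in K(w)$ within these bounds. For small $\theta$ this includes the slopes used in (6), so $w+\theta d$ raises expected utility by at least $\theta\|d\|^2$. Optimality forces $d=0$, and we rescale the resulting $(m,\mu)$ to meet (4). In the proof of Theorem 4, fix only solutions with all $m_s>0$, and let $\eta$ be the least $m_s$ among them.

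## 3. Computational Issues

### 3.1. Ties

The cone $K(w)$ imposes no order between tied states, and the ranking is chosen only after $m$ has been found. Tied states should not be forced to have equal prices. For example, take $x_0=1$ and one risky asset with equally likely returns $0$ and $3$, and let $W$ be the simplex. The risk-free portfolio is supported by $m=(4/3,2/3)$, but by no constant $m$.

### 3.2. Values for the Constants

The proof of Theorem 4 works for any positive $B$, $C$, and $D$ with
$$B\ge\max_{j,\;w\in W}(b_j-a_j^Tw),\qquad C\ge\max_{r,s,\;w\in W}(x_r-x_s)^Tw,\qquad D\ge\frac1{x_0\min_s p_s},$$
where the last bound comes from (4).

In general, $E$ cannot be found by maximizing $\mu_j$ subject to the pricing equations, as proposed in Section 3.2 of Longarela (2016). When the budget equation is written as two opposite inequalities, their multipliers can grow together without bound.

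An explicit value is available when $A$ has integer entries. Let $\Delta\ge1$ bound the absolute values of its minors. The reduction in Lemma 2 lets us take $\mu$ supported on at most $N+1$ independent rows. By (3) and (4), $\|A^T\mu\|_\infty\le\max_s\|x_s\|_\infty/x_0$. Cramer's rule then shows that it suffices to take
$$E\ge(N+1)\,\Delta\,\max_s\|x_s\|_\infty/x_0 .$$

## 4. Conclusions

With its two implicit conditions made explicit, Longarela's characterization rests on one least-squares problem. If the smallest pricing error is zero, the prices define an investor who chooses the portfolio. Otherwise the error is a trade that every investor weakly prefers, on a small scale, even after a fee. The problem depends on the portfolio only through the order of its returns and its binding constraints, which explains why finitely many binary variables and fixed constants suffice.
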